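# Solving Reflected Diffusion Models at the Minimax Rate: A PINNs-Based Method for General Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected diffusion models generate constrained data by reversing a diffusion that stays inside a bounded domain. Optimal score estimation rates are known for special forward processes, whose transition kernels are explicit or have a self-adjoint spectral expansion. We determine the minimax rate on $[0,1]^d$ for general drifts, which may be large, non-reversible and time-dependent. Suppose the forward density is bounded above and below and has $k$ square-integrable time derivatives. From $n$ data points, a single Physics-Informed Neural Network (PINN) attains time-integrated score error $n^{-(2k-1)/(4k-2+d)}$, uniform-in-time error $n^{-(2k-2)/(4k-2+d)}$, and error $n^{-1/2}$ at each fixed positive time. There are no logarithmic factors, the method adapts to $k$, and the constants in the first two bounds do not depend on $d$. We prove matching lower bounds at every time, for each forward process whose coefficients are smooth in time.

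## 1 Introduction

Diffusion models learn a distribution by adding noise to data and estimating the score of the noised law (Song et al., 2021). When the data lie in a known bounded set, reflected diffusion models keep both noising and generation inside that set (Lou & Ermon, 2023). In either case, the quality of the generated samples is governed by the error of the score estimate.

For a general drift, the transition kernel is unavailable, but the Fokker–Planck equation is explicit. The paper *Solving Reflected Diffusion Models: A PINNs-Based Method*, cited below as [SRDM], therefore proposes to estimate the forward density with a PINN. Its main result, Theorem 4.5, assumes that this density is bounded above and below and lies in $H^k([0,T]\times[0,1]^d)$ with $k\ge3$. It also assumes a small drift, $\|\mathbf f\|_\infty<\min g^2$. It states a time-integrated score error of order $N^{-1/4}$ in the total sample size, and its proof gives a constant exponential in $T$.

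We find the best possible rate under these hypotheses, remove the small-drift condition, and control the error at each individual time. The method fits the network to low-frequency moments of the noised data at a geometric sequence of times. The equation then determines the high frequencies, and extrapolation in time determines the initial state.

### 1.1 Main Contributions

**Optimal Rates at Every Time.** One network attains the minimax score error simultaneously for all $t\in[0,T]$, including $t=0$ (Theorem 4.3). The integrated exponent $(2k-1)/(4k-2+d)$ exceeds $1/4$ exactly when $d<4k-2$. For $d>4k-2$, we show that the exponent $1/4$ stated in [SRDM] cannot be attained by any estimator.

**General Forward Processes.** The drift need not be small, a gradient, or constant in time. The constant in the pointwise bound is independent of the dimension, the horizon and the spatial derivatives of the drift.

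**Lower Bounds for Each Drift.** The lower bound holds for each fixed forward process that is smooth in time (Theorem 4.5). No such choice of drift or noise schedule improves the rate over the corresponding class.

### 1.2 Related Works

**Score-based Diffusion Models.** Oko et al. (2023) and Zhang et al. (2024) prove nearly minimax guarantees under Gaussian noising. The closest result to ours is that of Dou et al. (2024). They find the sharp score estimation rate at each noise level for Brownian noising of Hölder densities, and the two-regime shape of our rate already appears there. Their estimators use the Gaussian kernel and the known smoothness, and change from one noise regime to another. Miyatake (2026) obtains the sharp KL rate for heat flow on the torus from an integrated score bound. Bonis et al. (2026) study score matching under derivative constraints. These results do not treat general drifts.

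**Reflected Diffusion Models.** Holk et al. (2026a) prove the total variation rate $n^{-s/(2s+d)}$ up to logarithms. They assume a time-homogeneous self-adjoint generator, and data that equal a constant plus a compactly supported $H^s$ function with $s>d/2$. Holk et al. (2026b) treat low-dimensional data. For reflected Brownian motion, our class corresponds to $s=2k-1$. The first of these papers allows smooth convex domains and variable diffusivity, so neither setting contains the other.

**Physics-Informed Neural Networks.** PINNs are due to Raissi et al. (2019). Mishra & Molinaro (2022) analyze them for data assimilation, and Kong et al. (2025) for Fokker–Planck equations. We take the density-based formulation and its interior and boundary residuals from [SRDM].

Several other ingredients have classical origins. Recovering high modes from low ones is the principle of determining modes (Foias & Prodi, 1967; Azouani et al., 2014). Adding noise and extrapolating back resembles simulation-extrapolation (Cook & Stefanski, 1994). Our multiscale tolerances and stopping rule are in the spirit of Davies & Kovac (2001) and Lepski (1991). To our knowledge, the resulting minimax theory for general drifts is new.

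### 1.3 Basic Settings, Symbols and Notations

Let $\Omega=[0,1]^d$, $Q=[0,T]\times\Omega$ and $\Sigma=[0,T]\times\partial\Omega$, and let $\nu$ be the outer normal. We take $T\ge1$, which can be arranged by rescaling time. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $|\cdot|$ is the Euclidean norm. We write $H^1$ for $H^1(\Omega)$. The number of independent data points is $n$. The number of collocation points, which use no data, is $N$.

## 2 Background

### 2.1 Reflected Diffusion Models

The forward process is the normally reflected diffusion
$$d\mathbf X_t=\mathbf f(t,\mathbf X_t)\,dt+g(t)\,d\mathbf B_t+d\mathbf L_t,\qquad \mathbf X_0\sim p_0 .$$
Put $a=g^2/2$. The density $u(t)=p_t$ solves the no-flux Fokker–Planck equation (Lou & Ermon, 2023), whose weak form is
$$(\partial_tu,\varphi)+(a\nabla u-\mathbf fu,\nabla\varphi)=0,\qquad\varphi\in H^1.\tag{1}$$
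We call a probability density solving (1) a *flow*. Its score is $s_t=\nabla\log u(t)$. Given an estimate $\hat s$, samples are generated by
$$d\hat{\mathbf Y}_t=(-\mathbf f+2a\hat s)(T-t,\hat{\mathbf Y}_t)\,dt+g(T-t)\,d\mathbf B_t+d\bar{\mathbf L}_t,\qquad\hat{\mathbf Y}_0\sim p_{\rm prior}.\tag{2}$$

### 2.2 Physics-Informed Neural Networks

Write $\mathcal A_tv=\nabla\cdot(a\nabla v-\mathbf fv)$. The residuals of a trial function $v$ are
$$R_{PDE}=\partial_tv-\mathcal A_tv\quad\text{on }Q,\qquad R_{bc}=(\mathbf fv-a\nabla v)\cdot\nu\quad\text{on }\Sigma.$$
We use the class $\mathcal U_W$ of networks $\sum_{i=1}^Wc_i\tanh(\omega_i\cdot(t,x)+\beta_i)$ with all parameters in $[-W,W]$.

## 3 Main Results

### 3.1 PINNs-Estimation of the Fokker–Planck Equation from Snapshots

Fix an integer $K\ge2$, which is an upper bound on the unknown smoothness, and a confidence parameter $1\le z\le\sqrt n$. Let $\kappa,A\ge1$ be constants. For $j\ge0$ define
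$$t_j=K^{-1}2^{-4j/d},\qquad J_j=(30\kappa/t_j)^{d/2}=4^jJ_0,\qquad\sigma_j=A\sqrt{(J_j+z)/n}.$$
If $n<J_0$, we return $\hat u\equiv1$. Otherwise let $j_n$ be the largest $j$ with $J_j\le n$. The loss has three parts.

The *physics residual* is
$$\rho(v)^2=\|R_{PDE}\|_{L^2(Q)}^2+d\|R_{bc}\|_{L^2(\Sigma)}^2+d\|\partial_tR_{bc}\|_{L^2(\Sigma)}^2 .$$

For the second part, run one forward trajectory $\mathbf X^i$ from each data point, with independent noise. Let $(e_\alpha)_{\alpha\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2(\Omega)$. Let $\Pi_j$ be the projection onto the modes in $\Gamma_j=\{\alpha:\pi^2|\alpha|^2\le\kappa d/t_j\}$. The *snapshot residual* is
$$S_j(v)^2=\sum_{\alpha\in\Gamma_j}\Big((v(t_j),e_\alpha)-\frac1n\sum_{i=1}^ne_\alpha(\mathbf X^i_{t_j})\Big)^2 .$$

For the third part, let $I_jv$ be the polynomial in time of degree less than $K$ that agrees with $v$ at $t_j,2t_j,\dots,Kt_j$. The *extrapolation residual* is
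$$D_j(v)=\|v(0)-I_jv(0)\|+t_j\|\mathcal A_0v(0)-\partial_tI_jv(0)\|.$$

For $0\le\ell\le j_n$, set
$$L_\ell(v)=\rho(v)+\max_{0\le j\le j_n}(S_j(v)-\sigma_j)_++\max_{\ell\le j\le j_n}(D_j(v)-\sigma_j)_+ .\tag{3}$$
The training loss $\hat L_\ell$ replaces each integral over $Q$, $\Sigma$ or $\Omega$ by its Monte Carlo estimate from $N$ independent uniform points in that set.

> **Algorithm 1** PINNs-Estimation from Snapshots
>
> **Require:** $n$ data points, a width $W$, a collocation size $N$ and a tolerance $\gamma>0$.
>
> Simulate the trajectories and draw the collocation points.
>
> **for** $\ell=0,\dots,j_n$: minimize $\hat L_\ell$ over $\mathcal U_W$, and stop if the minimum is at most $\gamma$.
>
> **Return:** the last minimizer $\hat u$.

### 3.2 The PINNs-Score Estimator for Reflected Diffusion Models

For a trial function $v$, put $s^v_t=\nabla v(t)/(v(t)\vee m)$, where $m$ is the density lower bound in Assumption 4.2. Our estimator is $\hat s=s^{\hat u}$.

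## 4 Theoretical Guarantees

### 4.1 Error Bound for the PINNs-Score Estimator

**Assumption 4.1.** The coefficients $\mathbf f$ and $a$ are $C^1$, with $1/F\le a\le F$ and $|a'|,|\mathbf f|,|\partial_t\mathbf f|\le F$.

**Assumption 4.2.** For some integer $2\le k\le K$, the flow satisfies
$$0<m\le u\le M,\qquad\|\partial_t^ku\|_{L^2(Q)}\le B.$$
We write $\mathcal F_k$ for the set of such flows.

The assumptions of [SRDM] imply both of these for suitable constants. Unless stated otherwise, $C$ depends only on $K,m,M,B,F$. The constant $C'$ may also depend on $d$, $T$, $\|\mathbf f\|_{C^1}$ and an upper bound for $\|u\|_{H^3(Q)}$.

**Theorem 4.3** (Score-estimation error at every time). *There are $\kappa,A,C$ and $c_*\in(0,1)$, depending only on $K,m,M,B,F$, with the following property. Put*
$$\tau_n=n^{-\frac2{4k-2+d}},\qquad\tau_n(t)=\max\{\tau_n,\ c_*(t\wedge1)\}.$$
*Let Assumptions 4.1 and 4.2 hold, let $u\in H^3(Q)$, and suppose that*
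$$\gamma\ge C'\Big(W^{-1/(6d+22)}+nW^5\sqrt{\log(2N)/N}\Big).\tag{4}$$
*Then, with probability at least $1-2e^{-z}$, simultaneously for all $t\in[0,T]$,*
$$\|\hat s_t-s_t\|\le\frac C{\sqrt{\tau_n(t)}}\left(\frac{\tau_n(t)^{-d/4}+d\sqrt z}{\sqrt n}+d\sqrt T\,\gamma\right).\tag{5}$$
*In particular, take $\gamma=(nT)^{-1/2}$, which for fixed $d$ requires $W$ and $N$ polynomial in $n$. Then*
$$\|\hat s_t-s_t\|\le C\sqrt{z/n}\;\tau_n(t)^{-(d+2)/4}\qquad(0\le t\le T),\tag{6}$$
$$\sup_{0\le t\le T}\|\hat s_t-s_t\|\le C\sqrt z\;n^{-\frac{2k-2}{4k-2+d}},\qquad\|\hat s-s\|_{L^2(Q)}\le C\sqrt{zT}\;n^{-\frac{2k-1}{4k-2+d}}.\tag{7}$$
*Without the hypothesis $u\in H^3(Q)$, the bounds (6) and (7) hold throughout $\mathcal F_k$ for an estimator that approximately minimizes (3), for a suitable $\ell$, over $\mathcal F_k$ in place of $\mathcal U_W$.*

*Remark* 4.4. The $H^3$ norm affects only the required network size. The statistical rate comes from regularity in time, which need not give comparable regularity in space. For example, if $\mathbf f=a\nabla V$ with $V$ only $C^2$, the stationary flow $u\propto e^V$ satisfies Assumption 4.2 for every $k$. So the theorem does not follow by applying a known Sobolev-class estimator to $p_0$.

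### 4.2 Optimality of the Error Bound

**Theorem 4.5** (Lower bound for each forward process). *Let Assumption 4.1 hold, and let the time derivatives of $\mathbf f$ and $a$ up to order $k$ be continuous. Suppose some flow $u^\circ$ satisfies $m<\inf u^\circ$, $\sup u^\circ<M$ and $\|\partial_t^ku^\circ\|_{L^2(Q)}<B$. Then there is $c>0$, independent of $n$ and $t$, such that every estimator $\tilde s$ based on $n$ data points satisfies*
$$\sup_{u\in\mathcal F_k}\mathbb P\Big(\|\tilde s_t-s_t\|\ge c\,n^{-1/2}\tau_n(t)^{-(d+2)/4}\Big)\ge c\qquad\text{for each }t\in[0,T],$$
$$\sup_{u\in\mathcal F_k}\mathbb P\Big(\|\tilde s-s\|_{L^2(Q)}\ge c\,n^{-\frac{2k-1}{4k-2+d}}\Big)\ge c .$$
*The estimator may be randomized, and may use any number of collocation points and forward simulations.*

All three rates in (6) and (7) are therefore minimax over $\mathcal F_k$. The constant $c$ may depend on $d$, $T$, $u^\circ$ and the coefficients.

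*Remark* 4.6 (Comparison with [SRDM]). Take $\mathbf f=0$, $a=1$, $u^\circ=1$ and $k\ge3$. Since $\partial_tu=\Delta u$, cosine expansion shows that $\mathcal F_k$ is bounded in $H^k(Q)$. Theorem 4.5 therefore applies under the hypotheses of [SRDM], and excludes the exponent $1/4$ when $d>4k-2$.

It also shows that the literal bound there, $\epsilon_0+(N_{PDE}+N_{bc}+N_{tb})^{-1/8}N_T^{-1/8}$, fails in every dimension for the fixed training set used in its proof. That bound tends to zero as $N_{bc}\to\infty$ and $\epsilon_0\to0$, although boundary points carry no information about $p_0$.

### 4.3 Convergence of the Backward Process

**Corollary 4.7.** *Take $\gamma=(nT)^{-1/2}$ in Theorem 4.3, and let $p_{\rm prior}$ be bounded above and away from zero. On the event of that theorem, the law $\hat p$ of $\hat{\mathbf Y}_T$ in (2) satisfies*
$$\mathrm{KL}(p_0,\hat p)\le\mathrm{KL}(p_T,p_{\rm prior})+CzT\,n^{-\frac{4k-2}{4k-2+d}}.$$
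*If $p_{\rm prior}\propto\hat u(T)\vee m$, the first term is absorbed by the second.*

## 5 Conclusions

The minimax score estimation rate of a reflected diffusion model is determined by the time regularity of its forward density, and it has the same form for every drift covered by Theorem 4.5. One PINN attains it at all times.

The result is statistical. It uses a different data term from [SRDM], and like that paper it assumes exact forward simulation and global minimization. Proposition A.7 does, however, bound the error of any network in terms of its loss, regardless of how it was trained. The requirements (4) on $W$ and $N$ are large, grow with $d$, and have not been optimized.

## A Appendix

### A.1 Auxiliary Lemmas

Throughout, $u\in\mathcal F_k$ and
$$\epsilon_n:=n^{-\frac{2k-1}{4k-2+d}}=\tau_n^{k-1/2}=n^{-1/2}\tau_n^{-d/4}.$$
Since $k\ge2$, we have $u\in H^2(0,T;L^2)\subset C^1([0,T];L^2)$. Equation (1) can be written as
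$$(u,\varphi)_{H^1}=(u-a^{-1}\partial_tu,\varphi)+a^{-1}(\mathbf fu,\nabla\varphi).$$
The right side defines an element of $H^1(0,T;(H^1)^*)$. Hence $u\in H^1(0,T;H^1)$, and (1) holds at every $t\in[0,T]$.

A *candidate* is a function in $C^2(Q)$ or a flow in $\mathcal F_k$. For a flow $v$, both residuals $R_{PDE},R_{bc}$ are zero, and $\mathcal A_0v(0)$ means $\partial_tv(0)$.

**Lemma A.1** (Stability). *Let $v$ be a candidate, $w=v-u$ and $\rho=\rho(v)$. There is $C_1=C_1(F)$ such that, for $0\le r<t\le T$ with $t-r\le1$,*

*(a) $\|w(t)\|\le C_1(\|w(r)\|+\rho)$;*

*(b) $\|w(t)\|_{H^1}\le C_1(\|w(r)\|_{H^1}+\rho)$;*

*(c) $\|w(t)\|_{H^1}\le C_1(t-r)^{-1/2}(\|w(r)\|+\rho)$.*

*Moreover, for all $0\le r\le t\le T$,*

*(d) $\|w(t)\|\le C(\|w(r)\|+\sqrt T\rho)$.*

*Proof.* Write $R=R_{PDE}$ and $b(\varphi)=\int_{\partial\Omega}R_{bc}\varphi$. Integration by parts gives
$$(\partial_tw,\varphi)+(a\nabla w-\mathbf fw,\nabla\varphi)=(R,\varphi)-b(\varphi).\tag{8}$$
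Integrating $\sum_i\partial_i((2x_i-1)\varphi^2)$ gives $\|\varphi\|^2_{L^2(\partial\Omega)}\le3d\|\varphi\|_{H^1}^2$. Let $\|\cdot\|_*$ be the norm dual to $H^1$, and let $b'$ be the time derivative of $b$. Since $T\ge1$,
$$\int_0^T(\|R\|^2+\|b\|_*^2+\|b'\|_*^2)\,dt\le3\rho^2,\qquad\sup_t\|b\|_*^2\le6\rho^2.\tag{9}$$
Take $\varphi=w$ in (8). Young's and Grönwall's inequalities give
$$\sup_{[r,t]}\|w\|^2+\int_r^t\|w\|_{H^1}^2\le C(\|w(r)\|^2+\rho^2),\tag{10}$$
which proves (a).

Next take $\varphi=\partial_tw$, and put $\mathcal E=\frac a2\|\nabla w\|^2-(\mathbf fw,\nabla w)+b(w)$. Then
$$\|\partial_tw\|^2+\mathcal E'=(R,\partial_tw)+\tfrac{a'}2\|\nabla w\|^2-(w\,\partial_t\mathbf f+\mathbf f\,\partial_tw,\nabla w)+b'(w).$$
Thus $\mathcal E'\le C(\|w\|_{H^1}^2+\|R\|^2+\|b'\|_*^2)$. Integrate from $r'\in[r,t]$ to $t$ and use (9) and (10):
$$\|w(t)\|_{H^1}^2\le C(\|w(r')\|_{H^1}^2+\|w(r)\|^2+\rho^2).$$
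Taking $r'=r$ gives (b). Averaging over $r'$ and using (10) gives (c). These constants depend only on $F$.

For (d), we use a relative entropy identity of the type in Michel et al. (2005). The function $\chi=w/u$ is bounded and lies in $H^1(Q)$. It satisfies $a\nabla w-\mathbf fw=\chi(a\nabla u-\mathbf fu)+au\nabla\chi$. Test (8) with $2\chi$ and (1) with $\chi^2$, and subtract. The drift cancels:
$$\frac d{dt}\int\frac{w^2}u=-2a\int u|\nabla\chi|^2+2(R,\chi)-2b(\chi)\le C\|b\|_*^2+C(\|R\|+\|b\|_*)\|w\|.$$
Hence $X=\sup_{[r,T]}\|w\|$ satisfies $X^2\le C(\|w(r)\|^2+\rho^2+\sqrt T\rho X)$, and (d) follows. ∎

**Lemma A.2** (Interpolation in time). *Let $[r,r+K\lambda]\subset[0,T]$, and let $Pu$ be the polynomial of degree less than $K$ interpolating $u$ at $r+\lambda,\dots,r+K\lambda$. At every time in this interval,*
$$\|u-Pu\|+\lambda\|\partial_t(u-Pu)\|\le C\lambda^{k-1/2},\qquad\|\partial_tPu\|_\infty\le C/\lambda.$$

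*Proof.* By scaling, in any norm, $Ph$ and $\lambda\partial_tPh$ are bounded by $C(K)$ times the largest norm of $h$ at the nodes. This gives the second claim. Now let $h$ be $u$ minus its Taylor polynomial of degree $k-1$ at $r$. The integral form of the remainder and Cauchy–Schwarz give $\|h\|+\lambda\|\partial_th\|\le C\lambda^{k-1/2}$. Since $u-Pu=h-Ph$, the first claim follows. ∎

**Lemma A.3.** *For $0<t\le T$, $\|\partial_tu(t)\|_\infty\le Cd^2/(t\wedge1)$.*

*Proof.* The time change $t\mapsto\int_0^ta$ reduces the claim to $a=1$, with $|\mathbf f|,|\partial_t\mathbf f|\le C$. Extend $u$ evenly across each face. Extend $f_i$ oddly in $x_i$ and evenly in the other variables. The extensions solve the equation weakly and are periodic. With the heat kernel $G_r(x)=(4\pi r)^{-d/2}e^{-|x|^2/4r}$,
$$u(\xi+r)=G_r*u(\xi)-\int_0^r\nabla G_{r-r'}*(\mathbf fu)(\xi+r')\,dr'.\tag{11}$$
The first two moments of the $\chi^2_d$ distribution give
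$$\|r\partial_rG_r\|_{L^1}\le\sqrt d,\qquad\|\nabla G_r\|_{L^1}\le\sqrt{d/r},\qquad\|r\partial_r\nabla G_r\|_{L^1}\le d/\sqrt r.$$
For $\lambda\in[1/2,1)$, a change of variables in (11) gives
$$u(\xi+\lambda r)=G_{\lambda r}*u(\xi)-\int_0^r\lambda\nabla G_{\lambda(r-r')}*(\mathbf fu)(\xi+\lambda r')\,dr'.$$
Let $0<r_0\le t\wedge1$ and $\xi=t-r_0$. Put $X=\sup_{r\le r_0}\|u(\xi+r)-u(\xi+\lambda r)\|_\infty$, which is at most $M$. Subtract the two formulas. The changes in the kernels and in $\mathbf f$ contribute at most $Cd(1-\lambda)$, so
$$X\le Cd(1-\lambda)+C\sqrt{dr_0}\,X.$$
Choose $r_0=t\wedge(c/d)$ with $c$ small enough to absorb the last term. Divide by $(1-\lambda)r_0$ and let $\lambda\uparrow1$. ∎

The next lemma avoids any assumption that the true score is bounded.

**Lemma A.4** (From densities to scores). *For every candidate $v$ and every $t$, with $w=v(t)-u(t)$,*
$$\|s^v_t-s_t\|\le C\|w\|_{H^1}+C\min\left\{\frac{\|w\|+\epsilon_n}{\sqrt{\tau_n}},\ \frac{d\|w\|}{\sqrt{t\wedge1}}\right\},$$
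*where the second entry is omitted at $t=0$. Also $\|s_t\|\le C$.*

*Proof.* For bounded $\phi\in H^1$, test (1) with $\phi^2/u$, as in the logarithmic estimate of Moser (1961):
$$a\|\phi s_t\|^2=(\partial_tu,\phi^2/u)+2(a\phi s_t-\phi\mathbf f,\nabla\phi)+(\phi\mathbf f,\phi s_t).$$
Young's inequality gives
$$\|\phi s_t\|^2\le C\Big(\|\phi\|_{H^1}^2+\int|\partial_tu|\phi^2\Big).\tag{12}$$
Taking $\phi=1$ and using Lemma A.2 with $\lambda=1/K$ gives $\|s_t\|\le C$.

Now take $\phi=|w|\wedge M$, so that $\|\phi\|_{H^1}\le\|w\|_{H^1}$. Since $m\le u\le M$,
$$|s^v_t-s_t|=\frac{|\nabla w+(u-v\vee m)s_t|}{v\vee m}\le\frac{|\nabla w|+\phi|s_t|}m.$$
By Lemma A.3, the integral in (12) is at most $Cd^2\|w\|^2/(t\wedge1)$.

Alternatively, apply Lemma A.2 on an interval of length $\tau_n$ containing $t$. It splits $\partial_tu$ into a part bounded by $C/\tau_n$ and a part of $L^2$ norm at most $C\epsilon_n/\tau_n$. Since $\phi\le M$, the integral is then at most $C(\|w\|^2+\epsilon_n\|w\|)/\tau_n$. ∎

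In the next two lemmas, $n\ge J_0$.

**Lemma A.5** (Snapshots). *We have $\sum_{\alpha\in\Gamma_j}e_\alpha(x)^2\le J_j$ for all $x$. If $A\ge9\sqrt M$, the event $E=\{S_j(u)\le\sigma_j\text{ for all }j\le j_n\}$ has probability at least $1-e^{-z}$.*

*Proof.* With $r=t_j/\kappa\le1$,
$$\sum_{\alpha\in\Gamma_j}e_\alpha(x)^2\le e^d\Big(1+2\sum_{l\ge1}e^{-r\pi^2l^2}\Big)^d\le(2e/\sqrt r)^d\le J_j.$$
In particular, $\mathbb ES_j(u)\le\sqrt{J_j/n}$.

Bousquet's inequality (2002) implies the following. Let $Z$ be a supremum of averages of $n$ i.i.d. centered variables, each bounded by $H$ and of variance at most $V$. Then, with probability at least $1-e^{-y}$,
$$Z\le2\mathbb EZ+\sqrt{2Vy/n}+4Hy/(3n).$$
Now $S_j(u)$ is the supremum of the centered averages of $\varphi(\mathbf X^i_{t_j})$ over unit vectors $\varphi$ in the range of $\Pi_j$. We may take $H=2\sqrt{J_j}$ and $V=M\ge1$. Choose $y=z+j+1$. Since $j+1\le\sqrt{J_j}\le\sqrt n$, we have $y\le\min\{2\sqrt n,z+J_j\}$. The bound is therefore at most $9\sqrt{M(J_j+z)/n}$. Finally, $\sum_{j\ge0}e^{-z-j-1}\le e^{-z}$. ∎

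**Lemma A.6** (Approximation and quadrature).

*(a) If $u\in H^3(Q)$, some $v\in\mathcal U_W$ satisfies $L_\ell(v)\le L_\ell(u)+C'W^{-1/(6d+22)}$ for all $\ell$.*

*(b) With probability at least $1-e^{-z}$, $|\hat L_\ell(v)-L_\ell(v)|\le C'nW^5\sqrt{\log(2N)/N}$ for all $\ell$ and all $v\in\mathcal U_W$.*

*Proof.* (a) Extend $u$ to a periodic $H^3$ function on a larger box, and truncate its Fourier series at frequency $R\ge1$. The truncation error is at most $C'/R$ in $H^2$ and at most $C'$ in $H^3$. The truncated series consists of at most $C'R^{d+1}$ cosines of affine functions, with amplitudes at most $C'$.

The function $\psi(y)=\tanh(y+1)-\tanh(y-1)$ is even and decays exponentially together with its derivatives. Therefore
$$\int\psi(y-\beta)\cos\beta\,d\beta=c_0\cos y,\qquad c_0=\frac{2\pi\sin1}{\sinh(\pi/2)}>0.$$
Replace the integral by a Riemann sum of step $\zeta=R^{-d-5}$, restricted to $|\beta|\le C'R+1/\zeta$. On the relevant range $|y|\le C'R$, the error and its first three derivatives are $O(\zeta)$. Doing this for each cosine costs $C'R^{d+1}R^3\zeta=C'/R$ in $C^3(Q)$. The resulting network $v$ has width and parameters at most $C'R^{3d+11}$, and
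$$\|v-u\|_{H^2(Q)}\le C'/R,\qquad\|v-u\|_{H^3(Q)}\le C'.$$
On $\Sigma$ and on each time slice, the squared $L^2$ norm of a function $h$ is at most $C'\|h\|_{L^2(Q)}\|h\|_{H^1(Q)}$. Hence all derivatives of $v-u$ of order at most two have norm at most $C'R^{-1/2}$ on these sets. Since $u$ is a strong solution, $L_\ell(v)\le L_\ell(u)+C'R^{-1/2}$. Take $R$ of order $W^{1/(3d+11)}$, or take $v=0$ if $W$ is too small for this.

(b) Each function whose norm occurs in $\rho$ or $D_j$, and $v$ itself, is bounded by $H=C'W^4$. Each is also $H$-Lipschitz in the parameters for the supremum norm.

Fix a network and $y\ge1$. For $|h|\le H$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
$$\big|\|h\|_N^2-\|h\|_2^2\big|\le H\|h\|_2\sqrt{2y/N}+H^2y/N,$$
where the norms refer to the empirical and uniform probability measures. It follows that $|\|h\|_N-\|h\|_2|\le3H\sqrt{y/N}$.

The coefficient vector in $S_j$ is estimated by an average of vectors of length at most $H\sqrt n$, by Lemma A.5. By the bounded differences inequality, its error is at most $3H\sqrt{ny/N}$ with probability at least $1-e^{-y}$.

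Take a union bound over these $O(n)$ quantities and over an $N^{-1/2}$-net of the parameters, of size at most $(3W\sqrt N)^{W(d+3)}$. The choice $y=C'nW^2\log(2N)$ suffices, and the Lipschitz bound extends the estimate to all parameters. ∎

### A.2 Proof of Theorem 4.3

Assume first that $n\ge J_0$. From now on, $\ell$ is the largest $j$ with $J_j\le\tau_n^{-d/2}$, or $0$ if there is none. Then $\ell\le j_n$, and
$$\tau_n/K\le t_\ell\le480\kappa\tau_n,\qquad\epsilon_n/2\le\sqrt{J_\ell/n}\le C\epsilon_n.\tag{13}$$
Indeed, $J_{\ell+1}>\tau_n^{-d/2}$ and $t_\ell\le16t_{\ell+1}$ give the second and third inequalities. If $J_\ell\le\tau_n^{-d/2}$, the other two are immediate. Otherwise $t_\ell=1/K$, $J_\ell\le n$ and $\tau_n>1/(30\kappa K)$, which again gives both.

We first prove a deterministic estimate.

**Proposition A.7.** *Choose $\kappa$ and then $A$ sufficiently large, and put $c_*=1/(15360\kappa K)$. On the event $E$, we have $L_\ell(u)=0$. On the same event, every candidate $v$ satisfies (5) for all $t$, with $s^v$ in place of $\hat s$ and $L_\ell(v)$ in place of $\gamma$.*

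*Proof.* For $j\ge\ell$, Lemma A.2 and (13) give
$$D_j(u)\le Ct_\ell^{k-1/2}\le C\epsilon_n\le C\sqrt{J_j/n}.$$
The last constant depends on $\kappa$ but not on $A$. For large $A$, we thus have $D_j(u)\le\sigma_j$, and so $L_\ell(u)=0$ on $E$.

Put $w=v-u$, $L=L_\ell(v)$ and $x_j=\|w(t_j)\|$.

*Step 1: the equation controls the high modes.* On $E$,
$$\|\Pi_jw(t_j)\|\le S_j(v)+S_j(u)\le2\sigma_j+L.$$
By the definition of $\Gamma_j$, $\|(1-\Pi_j)\varphi\|\le\sqrt{t_j/(\kappa d)}\,\|\nabla\varphi\|$ for $\varphi\in H^1$. Also $t_j-t_{j+1}=t_j(1-16^{-1/d})\ge t_j/(2d)$. Lemma A.1(c) therefore gives
$$x_j\le2\sigma_j+L+\vartheta(\|w(r)\|+L),\qquad r\in\{0,t_{j+1}\},\qquad\vartheta=C_1\sqrt{2/\kappa}.\tag{14}$$
The dimension has canceled in $\vartheta$.

*Step 2: extrapolation controls time zero.* By Lemma A.1(a) at the interpolation nodes,
$$\|I_\ell w(0)\|+t_\ell\|\partial_tI_\ell w(0)\|\le C_2(x_\ell+L),$$
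where $C_2$ depends only on $K$ and $F$. Put $\dot w=\mathcal A_0v(0)-\partial_tu(0)$. Since $D_\ell(v)+D_\ell(u)\le2\sigma_\ell+L$,
$$\|w(0)\|+t_\ell\|\dot w\|\le C_2(x_\ell+L)+2\sigma_\ell+L.$$
Fix $\kappa$ so that $\vartheta\le\min\{1/4,1/(2C_2)\}$. Insert (14) with $j=\ell$ and $r=0$, and absorb $\|w(0)\|$ on the left:
$$\|w(0)\|+t_\ell\|\dot w\|+x_\ell\le C(\sigma_\ell+L).\tag{15}$$
At time zero, (8) reads $(a\nabla w-\mathbf fw,\nabla\varphi)=-(\dot w,\varphi)-b(\varphi)$. Taking $\varphi=w(0)$ and using (9) and (15) gives
$$\|w(0)\|_{H^1}\le Ct_\ell^{-1/2}(\sigma_\ell+L).\tag{16}$$

*Step 3: the error decreases across snapshots.* For $j<\ell$, (14) gives $x_j\le2(\sigma_j+L)+x_{j+1}/4$. Since $\sigma_{j+1}\le2\sigma_j$, downward induction from (15) yields
$$x_j\le C(\sigma_j+L),\qquad0\le j\le\ell,\tag{17}$$
with a single constant $C\ge4$.

*Step 4: arbitrary times.* Given $t$, let $j$ be the smallest index $j\le\ell$ with $2t_j\le t$, or $j=\ell$ if there is none. Since consecutive snapshot times have ratio at most $16$,
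$$t_j\ge\max\{t_\ell,\ (t\wedge1)/(32K)\}\ge\tau_n(t)/K.\tag{18}$$
We claim that
$$\|w(t)\|+\sqrt{t_j}\,\|w(t)\|_{H^1}\le C(\sigma_j+\sqrt TL).\tag{19}$$
If $t<2t_\ell\le1$, this follows from (15), (16) and Lemma A.1(a,b). Otherwise, (17) and Lemma A.1(d) bound $\|w\|$ on $[t_j,T]$. Lemma A.1(c) with $r=t-t_j\ge t_j$ then gives (19).

*Step 5: scores.* By (13), $\sqrt{J_j/n}\le C\epsilon_n$. If $\tau_n(t)=\tau_n$, the claim follows from (18), (19) and the first alternative in Lemma A.4.

Otherwise $\tau_n(t)=c_*(t\wedge1)$. Using $d^2\le16^{d/2}$ and (18),
$$d^2J_j\le\Big(\frac{16\cdot960\kappa K}{t\wedge1}\Big)^{d/2}=\tau_n(t)^{-d/2}.$$
The claim then follows from the second alternative in Lemma A.4. ∎

*Proof of Theorem 4.3.* Work on the intersection of $E$ with the event of Lemma A.6(b). Since $L_\ell(u)=0$, Lemma A.6 and (4) give $\min\hat L_\ell\le\gamma$. So Algorithm 1 stops at some $\hat\ell\le\ell$. The loss is nonincreasing in its index, and hence
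$$L_\ell(\hat u)\le L_{\hat\ell}(\hat u)\le2\gamma.$$
Proposition A.7 now gives (5).

We have $d^2\le J_\ell\le C\tau_n^{-d/2}$ and $d^2\le c_*^{-d/2}$. Thus $d\le C\tau_n(t)^{-d/4}$, and (5) implies (6). The first bound in (7) follows from $\tau_n(t)\ge\tau_n$. The second follows by splitting the time integral at $1$:
$$\int_0^T\tau_n(t)^{-1-d/2}\,dt\le(1+2/d+T)\,c_*^{-1}\tau_n^{-d/2}.$$

For the last assertion, choose $v\in\mathcal F_k$ that minimizes $L_\ell$ to within $(nT)^{-1/2}$, and apply Proposition A.7. The loss depends on $v$ through finitely many real numbers, so $v$ can be chosen measurably from a fixed countable subset.

Finally, suppose $n<J_0$. Then $\hat s=0$, and the error is at most $C$ by Lemma A.4. In this case $\tau_n\ge n^{-2/d}\ge1/(30\kappa K)$ and $c_*^{-d/2}\ge n$. So $n^{-1/2}\tau_n(t)^{-d/4}\ge\min\{\epsilon_n,1\}\ge1/C$, and all the bounds hold. ∎

### A.3 Proof of Theorem 4.5

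In this subsection, constants may also depend on $d$, $T$, $u^\circ$ and the coefficients. Extend $\mathbf f$ and $a$ to $[-t_*,0]$ by their Taylor polynomials of degree $k$ in time. Choose $t_*\le1$ small enough that $a\ge1/(2F)$. For $0<\lambda\le t_*$, let $Y_\lambda\phi$ be the weak solution of (1) that equals $\phi$ at time $-\lambda$. Starting before time zero makes the perturbation regular on $[0,T]$, with no compatibility conditions to check at the boundary.

**Lemma A.8.** *For bounded $\phi$, the solution $y=Y_\lambda\phi$ conserves mass and satisfies*
$$\|y\|_\infty\le C\|\phi\|_\infty,\qquad\|\partial_t^ky\|_{L^2(Q)}\le C\lambda^{1/2-k}\|\phi\|.$$
*If $\phi\in H^1$, then also $\|y(t)-\phi\|\le C\sqrt{t+\lambda}\,\|\phi\|_{H^1}$.*

*Proof.* Testing with $1$ gives conservation of mass. On short intervals, the integral map in (11) is a contraction in both $L^2$ and $L^\infty$. Iterating over such intervals gives the first bound. Testing with $y-\phi$ gives
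$$\tfrac d{dt}\|y-\phi\|^2\le C(\|y-\phi\|^2+\|\phi\|_{H^1}^2),$$
which proves the last bound.

For the remaining bound, work with cosine Galerkin approximations. Put $r=t+\lambda$ and $y_i=\partial_t^iy$, and define
$$U_i=\int_{-\lambda}^Tr^{2i}\|y_i\|_{H^1}^2\,dt,\qquad V_i=\int_{-\lambda}^Tr^{2i-1}\|y_i\|^2\,dt.$$
The energy estimate gives $U_0\le C\|\phi\|^2$. Let $1\le i\le k$. Differentiating the equation $i-1$ times and testing with $r^{2i-1}y_i$ gives
$$V_i\le CU_i^{1/2}\sum_{l<i}U_l^{1/2}.$$
Differentiating $i$ times and testing with $r^{2i}y_i$ gives
$$U_i\le C\Big(V_i+\sum_{l<i}U_l\Big).$$
By Young's inequality and induction, $U_i+V_i\le C\|\phi\|^2$. Since $r\ge\lambda$ on $[0,T]$, the bound follows. It passes to the weak limit of the approximations. ∎

*Proof of Theorem 4.5.* Forward simulations and collocation points are randomizations of the data, so they do not increase KL divergences between hypotheses. Put $\lambda=t\vee\tau_n$, and let $\beta\le t_*$ be a small constant, fixed below.

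*Case 1: $\lambda\le\beta/64$.* Let $q=\lfloor\sqrt{\beta/\lambda}\rfloor\ge8$, and divide $\Omega$ into $q^d$ equal cubes with lower corners $x_i$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|=1$. For $\omega\in\{0,1\}^{q^d}$, define
$$\psi_\omega(x)=\sum_i\omega_i\psi(q(x-x_i)),\qquad u_\omega=u^\circ+\delta Y_\lambda\psi_\omega,\qquad\delta=c_1\sqrt{q^d/n}.$$
We have $\delta\le c_1\epsilon_n\le c_1\lambda^{k-1/2}$. By Lemma A.8, $u_\omega\in\mathcal F_k$ when $c_1$ is small.

Let $\phi=\psi_\omega-\psi_{\omega'}$ and $0\le r\le\lambda$. Since $\|\phi\|_{H^1}\le Cq\|\phi\|$, Lemma A.8 gives
$$\|Y_\lambda\phi(r)-\phi\|\le C\sqrt\beta\,\|\phi\|\le\frac m{2M}\|\phi\|,$$
where the last inequality fixes $\beta$.

By the mean value theorem, $h=\log u_\omega(r)-\log u_{\omega'}(r)$ equals $\delta Y_\lambda\phi(r)/\tilde u$ for some function $m\le\tilde u\le M$. Therefore $(h,\phi)\ge\delta\|\phi\|^2/(2M)$. On the other hand, $\phi$ has mean zero on each small cube, so Poincaré's inequality gives $(h,\phi)\le\|\nabla h\|\|\phi\|/(\pi q)$. Hence
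$$\|\nabla\log u_\omega(r)-\nabla\log u_{\omega'}(r)\|\ge c\,\delta q\|\phi\|,\qquad0\le r\le\lambda.\tag{20}$$

The Varshamov–Gilbert bound provides the zero word and at least $2^{q^d/8}$ further words, with $\|\psi_\omega-\psi_{\omega'}\|^2\ge1/8$ for distinct words. Moreover,
$$n\,\mathrm{KL}(u_\omega(0),u^\circ(0))\le\frac nm\|u_\omega(0)-u^\circ(0)\|^2\le Cc_1^2q^d.$$
For small $c_1$, this is at most one tenth of the logarithm of the number of alternatives. By Fano's method (Tsybakov, 2009, Theorem 2.5), every estimator then errs by at least half the pairwise separation, with probability bounded below, under one of these hypotheses.

At time $t$, the separation (20) is of order $n^{-1/2}\lambda^{-(d+2)/4}$, and $\lambda\asymp\tau_n(t)$. For the integrated loss, take $\lambda=\tau_n$ and integrate the square of (20) over $[0,\tau_n]$. The separation is then of order $\epsilon_n$.

*Case 2: $\lambda>\beta/64$.* Now $\tau_n(t)$ is bounded below, so it suffices to find two hypotheses separated by $cn^{-1/2}$ at all times. This also covers the integrated loss when $\tau_n>\beta/64$.

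Let $\varphi$ solve the adjoint problem
$$\partial_t\varphi+a\Delta\varphi+\mathbf f\cdot\nabla\varphi=0,\qquad\partial_\nu\varphi=0,\qquad\varphi(T)=\cos\pi x_1 .$$
We use the following backward uniqueness theorem (Bardos & Tartar, 1973; Temam, 1997, §III.6). Let $\Lambda$ be a positive definite self-adjoint operator, and let $\zeta\in H^1_tL^2\cap L^2_tD(\Lambda)$ satisfy $\|\zeta'+\Lambda\zeta\|\le C\|\Lambda^{1/2}\zeta\|$. If $\zeta$ vanishes at the final time, then $\zeta\equiv0$.

After reversing and changing time, this applies to $\varphi$ minus any constant, with $\Lambda=1-\Delta$ under Neumann conditions. The required regularity follows from maximal $L^2$ regularity of the heat equation. So $\varphi(-t_*)$ is not constant, and some bounded $\phi$ with mean zero has $(\phi,\varphi(-t_*))\ne0$.

Put $y=Y_{t_*}\phi$. The pairing $(y,\varphi)$ is constant in time, so $y(T)\ne0$. The energy estimate gives $\|y(r)\|\ge\|y(T)\|/C$ for all $r\le T$.

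Take $u^1=u^\circ+\delta y$ with $\delta=c_1n^{-1/2}$. For small $c_1$, we have $u^1\in\mathcal F_k$, and the two sample laws have KL divergence at most $1/2$. With $h=\log(u^1/u^\circ)$, at every time,
$$\delta\|y\|^2/M\le(h,y)\le\|\nabla h\|\|y\|/\pi.$$
The scores thus differ by at least $cn^{-1/2}$. By Pinsker's inequality, every test between the two hypotheses errs with probability at least $1/4$ under one of them. This completes the proof. ∎

### A.4 Proof of Corollary 4.7

Let $q(t)$ be the density of $\hat{\mathbf Y}_{T-t}$. The drift in (2) is bounded and Lipschitz. The two-sided Gaussian bounds of Aronson (1968), applied to the reflected periodic extension, show that $q$ is bounded above and away from zero. In the weak no-flux sense,
$$-\partial_tq=\nabla\cdot(a\nabla q+(\mathbf f-2a\hat s)q),\qquad-\partial_tu=\nabla\cdot(a\nabla u+(\mathbf f-2as)u).$$
Test the first equation with $u/q$ and the second with $h=\log(u/q)$. This gives
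$$-\frac d{dt}\mathrm{KL}(u,q)=-a\int u|\nabla h|^2+2a\int u(s-\hat s)\cdot\nabla h\le FM\|\hat s_t-s_t\|^2.$$
Integrating in time and applying (7) proves the first claim.

For the second, put $\tilde v=\hat u(T)\vee m$ and $Z=\int\tilde v$. Using $\log x\le x-1$ twice,
$$\mathrm{KL}(p_T,\tilde v/Z)\le\int p_T\Big(\frac{p_T}{\tilde v}-1\Big)+Z-1=\int\frac{(p_T-\tilde v)^2}{\tilde v}\le\frac{\|\hat u(T)-u(T)\|^2}m.$$
By (13) and (19), this is at most $Cz\epsilon_n^2$. If $n<J_0$, the same bound holds because $\epsilon_n\ge1/C$. ∎
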